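# A One-Inequality Proof of the Equivalence Between the Primal-Dual Schema and the Local-Ratio Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar-Yehuda and Rawitz showed that their local-ratio and primal-dual frameworks for 0/1 minimization with non-negative penalties coincide, that both return $r$-approximations when they terminate, and that $r$ bounds the integrality gap of a program containing the inequalities used. We derive all of these guarantees from one telescoping inequality, using neither the Local-Ratio Theorem nor LP duality. Constraints may be non-linear (they must be monotone for the covering algorithms), and weight functions may have negative entries. As in the original proof of the equivalence, validity of an inequality refers to minimal solutions. This is ordinary validity for non-negative coefficients, and we show that with negative coefficients the equivalence fails under the ordinary notion.

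## 1 Introduction

The *primal-dual schema* bounds the cost of a solution by the value of a dual solution built alongside it. Its use in approximation goes back to Bar-Yehuda and Even [3]. Goemans and Williamson [11] gave a general version with reverse deletion, and Bertsimas and Teo [9] expressed it through valid inequalities.

The *local-ratio technique* repeatedly subtracts a weight function under which all minimal solutions have similar cost. It was introduced by Bar-Yehuda and Even [4] and developed by Bafna, Berman and Fujito [1] and by Bar-Yehuda [2]. Negative weights appear in [6, 8].

Bar-Yehuda and Rawitz [6] formulated two algorithms in each style and proved the styles equivalent. They analyze the local-ratio covering algorithm by an induction based on the Local-Ratio Theorem. They analyze its primal-dual counterpart by a second induction, an auxiliary relaxation and weak duality. The guarantees for the other two algorithms are stated without proof. A lemma then identifies weight functions with inequalities. Neither induction makes the other redundant. The first gives no comparison with fractional solutions. The second needs the generated inequalities to form a relaxation, which can fail for negative weights (Sect. 6). To our knowledge, later accounts [7, 10] also keep two analyses; our detailed comparison is with [6].

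We replace both analyses by a single chain of inequalities, (3) below, which applies to all four algorithms. The output is compared with a *decreasing sequence* of vectors. Pruning an optimal solution step by step gives the approximation ratio, even with negative weights. A constant sequence gives the integrality gap bound. This is where the simplification lies. The identification of weight functions with inequalities is already immediate in [6], and we reprove it in the same way.

The ingredients have precedents. Summing over iterations and the argument for reverse deletion are standard in primal-dual analysis [11] and in layering [13]. Charging each step to a fall in the remaining cost of a comparison solution is the idea of [2] and of Koufogiannakis and Young [12], whose argument is the closest to ours. Comparison with a fixed fractional point underlies fractional local ratio [5]. Our contribution is to let the comparison vector shrink, so that one computation proves the whole result. We do not treat the additional frameworks of the journal version [7].

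## 2 Definitions

We identify subsets of $\{1,\dots,n\}$ with their 0/1 vectors. An instance consists of a non-empty family $\mathcal F\subseteq\{0,1\}^n$ of *feasible* sets and a *penalty* vector $p\ge 0$. Its optimum is $\mathrm{Opt}=\min_{u\in\mathcal F}p\cdot u$. The family is *monotone* if supersets of feasible sets are feasible. Fix $r\ge1$.

Given a set $z$, call $x$ *$z$-minimal* if $x\cup z\in\mathcal F$ and $(x\setminus\{j\})\cup z\notin\mathcal F$ for every $j\in x$. If $u\cup z\in\mathcal F$, then deleting unnecessary elements one at a time *prunes* $u$ to a $z$-minimal subset.

## 3 Local-Ratio

**Definition 1.** A weight function $\delta\in\mathbb R^n$ is *$r$-effective at $z$*, with *witness* $\beta$, if it vanishes on $z$ and $\beta\le\delta\cdot x\le r\beta$ for every $z$-minimal $x$.

A *local-ratio step at $z$* replaces $p$ by $p-\delta$, where $\delta$ is $r$-effective at $z$ and *tight*. Tight means that $\delta\le p$ and, unless $\delta=0$, that $\delta_j=p_j>0$ for some $j$. (Remark 2 covers a looser reading of tightness.) The first algorithm below is for monotone $\mathcal F$, and the second is for arbitrary $\mathcal F$.

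**Algorithm LRcov**

1. Set $z\leftarrow\emptyset$.
2. While $z\notin\mathcal F$: make a step at $z$, then add to $z$ some $j\notin z$ whose penalty is now zero.
3. Set $x\leftarrow z$. Examine its elements from last added to first, deleting each one whose removal leaves $x$ feasible.
4. Return $x$.

**Algorithm LRmin**

1. While no $\emptyset$-minimal set has penalty zero: make a step at $\emptyset$.
2. Return a $\emptyset$-minimal set $x$ of penalty zero.

These are the algorithms of [6] written as loops. Line 3 of LRcov performs the tests made there as the recursive calls return.

Consider a run with $m$ steps. Let step $k$ be made at $z^k$ and subtract $\delta^k$, with witness $\beta^k$. Write
$$p^0=p,\qquad p^k=p^{k-1}-\delta^k\ge0,\qquad B=\sum_{k=1}^m\beta^k .$$
In LRmin, $z^k=\emptyset$. In LRcov, $z^k=\{j_1,\dots,j_{k-1}\}$, where $j_k$ is the element added after step $k$.

**Theorem 1.** *A terminating run of LRmin, or of LRcov on a monotone family, returns a feasible $x$ such that*
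$$p\cdot x\le rB\le r\,p\cdot u$$
*whenever (a) $u\in\mathcal F$, or (b) $u\in\mathbb R^n_{\ge0}$ and $\delta^k\cdot u\ge\beta^k$ for all $k$.*

*Proof.* The output is feasible by construction. We claim that
$$p^m\cdot x=0,\qquad\text{and}\qquad x\setminus z^k\text{ is }z^k\text{-minimal for every }k.\tag{1}$$
For LRmin this is the stopping rule. In LRcov an element enters $z$ with penalty zero and no later step changes that penalty, so $p^m\cdot x=0$. Just after Line 3 examines $j_k$, its current feasible set is $x\cup z^k$. By then each element of $x\setminus z^k$ has been found undeletable from a superset of $x\cup z^k$. By monotonicity it is undeletable from $x\cup z^k$ too. This proves (1).

Next choose vectors
$$u=u^0\ge u^1\ge\dots\ge u^m\ge0\qquad\text{with}\qquad\delta^k\cdot u^k\ge\beta^k.\tag{2}$$
In case (b), take $u^k=u$. In case (a), prune $u^{k-1}$ to a $z^k$-minimal set $u^k$. This is possible because $u^{k-1}\cup z^k$ is feasible: it is $u$ for $k=1$, and for $k>1$ it contains (in LRmin, equals) the feasible set $u^{k-1}\cup z^{k-1}$.

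Now
$$p\cdot x=\sum_k\delta^k\cdot x\ \le\ rB\ \le\ r\sum_k(p^{k-1}-p^k)\cdot u^k\ \le\ r\sum_k\big(p^{k-1}\cdot u^{k-1}-p^k\cdot u^k\big)\ \le\ r\,p\cdot u.\tag{3}$$
The equality and the first inequality follow from (1), since $\delta^k$ vanishes on $z^k$. The next two follow from (2) and $p^{k-1}\ge0$. The last sum telescopes to $p\cdot u-p^m\cdot u^m$. ∎

## 4 Primal-Dual

**Definition 2.** Let $\alpha\in\mathbb R^n$ vanish on $z$. The inequality $\alpha\cdot x\ge b$ is *valid at $z$* if every $z$-minimal $x$ satisfies it. A valid inequality is *$r$-effective at $z$* if also $\alpha\cdot x\le rb$ for every $z$-minimal $x$.

This is the validity that [6] checks in its equivalence lemma and in its minimum cut example. Call the inequality *strongly valid* if it holds whenever $x\cup z\in\mathcal F$. Strong validity implies validity, so our guarantees cover it. For $\alpha\ge0$ the two notions agree, since pruning cannot increase $\alpha\cdot x$.

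A *primal-dual step at $z$* chooses an inequality $\alpha\cdot x\ge b$ that is $r$-effective at $z$, sets its dual variable to
$$y=\max\{\epsilon:\ p-\epsilon\alpha\ge0\},$$
and replaces $p$ by $p-y\alpha$. The maximum must exist, except that we allow the trivial inequality $0\cdot x\ge0$ with $y=0$.

**Algorithms PDcov and PDmin** consist of the loops of LRcov and LRmin, respectively, with primal-dual steps. Again these are the algorithms of [6] with the recursion unrolled. They need no separate analysis.

## 5 Equivalence

**Theorem 2.** *Let $p\ge0$, let $\mathcal F$ be monotone in the case of LRcov and PDcov, and let steps and validity be as defined above.*

1. *The inequality $\alpha\cdot x\ge b$ is $r$-effective at $z$ if and only if $\alpha$ is an $r$-effective weight function at $z$ with witness $b$.*
2. *LRcov and PDcov have the same runs, that is, the same sequences of penalty vectors and chosen elements, and the same outputs. So do LRmin and PDmin.*
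3. *Every terminating run of any of the four algorithms returns a feasible $x$ with $p\cdot x\le r\,\mathrm{Opt}$.*
4. *If the inequalities of such a run hold on a non-empty set $P\subseteq\mathbb R^n_{\ge0}$, then $\mathrm{Opt}\le p\cdot x\le r\inf_{u\in P}p\cdot u$. In particular, any relaxation that implies these inequalities has integrality gap at most $r$ on this instance.*

*Proof.* Both sides of part 1 say that $\alpha$ vanishes on $z$ and that $b\le\alpha\cdot x\le rb$ for all $z$-minimal $x$.

For part 2, a primal-dual step subtracts $\delta=y\alpha\le p$. Since $y\ge0$, this is $r$-effective with witness $yb$. If $\delta\ne0$, then $y>0$, and the maximality of $y$ gives a $j$ with $p_j=y\alpha_j>0$. So $\delta$ is tight. Conversely, given a local-ratio step $\delta\neq 0$ with witness $\beta$, choose the inequality $\delta\cdot x\ge\beta$. Tightness forces $y=1$. The step $\delta=0$ is matched by the trivial inequality. Thus the same steps are available in both styles, and the algorithms differ in nothing else.

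Parts 3 and 4 are now cases (a) and (b) of Theorem 1. ∎

This completes the proof. The usual dual certificate can also be read off: $y_k\ge0$ and $\sum_k y_k\alpha^k=p-p^m\le p$, and its value is $\sum_k y_kb^k=B$.

*Remark 1 (maximization).* Part 1 is also stated in [6] for maximization, where $r\le1$, solutions are maximal and the inequality is $\alpha\cdot x\le b$. The same proof applies. Both sides say that $\alpha$ vanishes on $z$ and that $rb\le\alpha\cdot x\le b$ for all maximal solutions $x$.

*Remark 2 (looser tightness).* Read literally, [6] also permits a non-zero $\delta\le p$ whose only equalities are $\delta_j=p_j=0$. Theorem 1 covers such steps, since its proof uses only $\delta\le p$. They need not be primal-dual steps, but they produce no new outputs, as we now check.

In LRmin with $m\ge1$, replace all the steps by their sum. The sum is $r$-effective with witness $B$. It is tight because it agrees with $p$ on $x$, and $p\cdot x>0$ since the run did not stop at once.

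In LRcov, take $k=1,\dots,m$ in turn. If $\delta^k_{j_k}=0$, add $\delta^k$ and its witness to those of step $k+1$ (or discard them if $k=m$), and make step $k$ zero. The moved function is $r$-effective at $z^{k+1}$. Indeed, if $v$ is $z^{k+1}$-minimal, then by monotonicity $v$ or $v\cup\{j_k\}$ is $z^k$-minimal, and these two sets have the same $\delta^k$-weight. The penalty of $j_k$ is still zero, and the penalties after step $k+1$ are unchanged. In the end every step is tight, and the sequence $j_1,\dots,j_m$, which determines the output, is the same.

## 6 Examples

These examples are not needed for the proof. They explain the form of the argument and of the statement.

**A shrinking comparison.** Let $\mathcal F=\{\{1,2\},\{2,3\},\{1,2,3\}\}$, $p=(2,1,1)$ and $r=2$. LRcov may subtract $\delta^1=(2,0,1)$ and choose element 1, then subtract $\delta^2=(0,1,-1)$ and choose element 2. Both functions have witness 1. The unique optimum $\{2,3\}$ violates $\delta^2\cdot x\ge1$, so the generated inequalities do not form a relaxation. Chain (3) still applies, with $u^1=\{2,3\}$ and $u^2=\{2\}$.

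**Minimum $s,t$-cut.** Take the digraph with arcs $sv,sw,vw,wv,vt,wt$. Give $sv$ and $wt$ penalty 3, and the other arcs penalty 1. A set of arcs is feasible if it meets every path from $s$ to $t$. The minimal solutions are
$$\{sv,sw\},\quad\{vt,wt\},\quad\{sw,vw,vt\},\quad\{sv,wv,wt\},$$
and the third is the unique optimum. Writing $e_a$ for the unit vector of arc $a$, LRmin finds it by subtracting the 1-effective functions
$$e_{sv}+e_{vt},\qquad e_{sw}+e_{wt},\qquad e_{sv}+e_{vw}+e_{wt}-e_{wv},$$
which are augmenting-path functions of the kind used in [6].

Now let $\alpha\cdot x\ge b$ be 1-effective and strongly valid at $\emptyset$. All four minimal solutions have weight $b$. Comparing the first two with the last two gives $\alpha_{vw}+\alpha_{wv}=0$. Adding either arc to the first solution shows that $\alpha_{vw},\alpha_{wv}\ge0$, so both are zero. With such inequalities PDmin never lowers the penalty of $vw$. Since it can return only the optimum, it never terminates. Hence parts 1 and 2 of Theorem 2 would be false if strong validity were required.

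**The choice of relaxation.** For $M>1$, the 0/1 program $\min\{x_1: Mx_1\ge1\}$ has integrality gap $M$, although $\delta=(1)$ is 1-effective. Thus part 4 cannot be extended to arbitrary relaxations.

## References

1. V. Bafna, P. Berman, and T. Fujito. A 2-approximation algorithm for the undirected feedback vertex set problem. *SIAM J. Discrete Math.*, 12(3):289–297, 1999.
2. R. Bar-Yehuda. One for the price of two: A unified approach for approximating covering problems. *Algorithmica*, 27(2):131–144, 2000.
3. R. Bar-Yehuda and S. Even. A linear time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 2:198–203, 1981.
4. R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25:27–46, 1985.
5. R. Bar-Yehuda, M. M. Halldórsson, J. Naor, H. Shachnai, and I. Shapira. Scheduling split intervals. *SIAM J. Comput.*, 36(1):1–15, 2006.
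6. R. Bar-Yehuda and D. Rawitz. On the equivalence between the primal-dual schema and the local-ratio technique. In *APPROX 2001*, LNCS 2129. Springer, 2001.
7. R. Bar-Yehuda and D. Rawitz. On the equivalence between the primal-dual schema and the local ratio technique. *SIAM J. Discrete Math.*, 19(3):762–797, 2005.
8. R. Bar-Yehuda and D. Rawitz. Local ratio with negative weights. *Operations Research Letters*, 32(6):540–546, 2004.
9. D. Bertsimas and C. Teo. From valid inequalities to heuristics: A unified view of primal-dual approximation algorithms in covering problems. *Operations Research*, 46(4):503–514, 1998.
10. D.-Z. Du, K.-I Ko, and X. Hu. Primal-dual schema and local ratio. In *Design and Analysis of Approximation Algorithms*. Springer, 2012.
11. M. X. Goemans and D. P. Williamson. The primal-dual method for approximation algorithms and its application to network design problems. In D. S. Hochbaum, editor, *Approximation Algorithms for NP-Hard Problems*, chapter 4. PWS, 1997.
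12. C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica*, 66(1):113–152, 2013. arXiv:0807.0644.
13. V. V. Vazirani. *Approximation Algorithms*. Springer, 2001.
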